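# A Short Proof of Dimension-Free Average Treatment Effect Inference with Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du, Fan, Lv, Sun and Vossler proved that a sample-split estimator of the average treatment effect (ATE), built from a deep sigmoid network, is asymptotically normal under a hierarchical regression model. Their argument rests on the convergence theorem of Bauer and Kohler, where most of the difficulty lies. We give a short proof for the same estimator that includes the required convergence rate. The main device is to express both the local Taylor polynomials and the partition of unity through the single function $e^{\sigma(t)}$, where $\sigma$ is the sigmoid. The approximant is then exactly a linear combination of exponentials of sums of neurons, and each exponential costs one further neuron. No subnetworks for monomials, products or indicators are needed, and there is no exceptional set. The statistical error is handled by one exponential moment bound. The variance estimate, the consistency rate without splitting and the doubly robust limit theorem follow as corollaries.

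*Running title*: A short proof of ATE inference

## 1 Introduction

When treatment is unconfounded, the average treatment effect can be estimated by fitting a regression function and averaging the difference between its treated and untreated values. Du, Fan, Lv, Sun and Vossler [6] fit a deep neural network (DNN) on $n^\gamma$ observations and average over $n$ further ones. They assume that the regression function is composed of $s$-smooth functions of $p^*$ variables. Their main result, Theorem 1 of [6], says that the estimator is asymptotically normal at rate $\sqrt n$ whenever $\gamma>1+p^*/(2s)$. This threshold does not involve the number of covariates.

The hard part is to bound the error of the fitted network, for which [6] cites Theorem 1 of Bauer and Kohler [2]. The proof of that theorem, partly retraced in the supplement of [6], has several stages. Polynomials are built from higher derivatives of the activation and then cut off to the cells of a grid. The approximation fails near cell boundaries, so the grid is shifted until the bad set has small probability. The bad sets, and bounds for the network on them, are carried through the hierarchy. Finally, an oracle inequality from empirical process theory is applied.

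Later work gives uniform approximation with smooth activations, for other architectures and with other aims. Langer [9] uses deeper sigmoid networks, with subnetworks for the identity, products and indicators, together with several shifted grids. Gühring and Raslan [8] and De Ryck, Lanthaler and Mishra [4] combine approximate partitions of unity with approximate monomials and products. The construction in [4] has two hidden layers and is the closest to ours. The recent constant-depth construction of Liu, Wang, Wu and Zhang [11] also obtains monomials and products by finite differences. See [5] for hierarchical models with other smooth activations.

This paper proves the theorem of [6] without any of those subnetworks. With $\psi=e^\sigma$, a product of values of $\psi$ is the exponential of a sum of neurons, and the left tail of a sigmoid is nearly an exponential. We therefore take Taylor polynomials in the coordinates $\psi(x_j)$ and glue them with differences of translates of $\psi$. Multiplying out gives a network of the required architecture directly. The error is uniform, so passing through the hierarchy takes only the triangle inequality. For the statistical error we round the weights and compute one exponential moment, with no symmetrization and no truncation of the responses.

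Several ingredients are known. Gluing Taylor polynomials is standard in network approximation [14]. Telescoping sigmoidal partitions and their moment bounds come from the theory of neural network operators [3]. Turning sums into products by exponentiation is the idea behind product units [7]. Sigmoid approximation of exponentials appears, for example, in [12], and a change of variables adapted to the activation is used for shallow networks in [10]. The exponential moment argument follows Barron and Cover [1] and Zhang [15]. The step we have not seen elsewhere is the use of $e^\sigma$ for both the coordinates and the partition, which makes every multiplication exact.

Section 2 describes the model and the estimators, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

### 1.1 Notation

We write $d$ for the order called $p^*$ in [6], and set
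$$\sigma(t)=\frac{e^t}{1+e^t},\qquad r_n=n^{-s/(2s+d)}.$$
For a vector or multi-index, $|\cdot|$ is the $\ell_1$ norm. The regressor is $Z=(X,T)$, with values in $\mathcal Z=\operatorname{supp}(X)\times\{0,1\}$. We put $\|f\|_\infty=\sup_{\mathcal Z}|f|$ and $\|f\|_2^2=\int f^2\,dP_Z$. The truncation of $f$ to $[-B,B]$ is $[f]_B$. Constants $C$ may change from line to line. They may depend on the model, which is fixed, and on the tuning constants, but not on $n$ or on the resolution $N$ used below.

## 2 ATE estimators based on deep neural networks

### 2.1 Model setting

The setting is that of [6]. We observe independent copies of $(X,T,Y)$, with covariates $X\in\mathbb R^p$, treatment $T\in\{0,1\}$ and response $Y=Y(T)$. They satisfy
$$Y=m(X,T)+\varepsilon,$$
where $\varepsilon$ is centered and independent of $(X,T)$. The potential outcomes $Y(0),Y(1)$ are independent of $T$ given $X$, and the propensity score $\pi(x)=P(T=1\mid X=x)$ lies in $(0,1)$. Hence $m(X,t)=E[Y(t)\mid X]$, and the ATE is
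$$\tau=E[Y(1)-Y(0)]=E[m(X,1)-m(X,0)].$$

### 2.2 The regular DNN estimate

**Definition 1.** Fix positive integers $d,K,M$ and a number $\alpha>0$. A *block* is a function
$$x\mapsto\mu_0+\sum_{i=1}^M\mu_i\,\sigma\Big(\lambda_{i,0}+\sum_{j=1}^{4d}\lambda_{i,j}\,\sigma\big(\theta_{i,j,0}+\textstyle\sum_v\theta_{i,j,v}x_v\big)\Big)$$
with all weights in $[-\alpha,\alpha]$. The class $\mathcal H^{(0)}$ consists of the blocks with $p+1$ inputs. For $l\ge1$, the class $\mathcal H^{(l)}$ consists of the functions
$$\sum_{k=1}^K g_k(f_{1,k},\dots,f_{d,k}),\tag{1}$$
where each $g_k$ is a block with $d$ inputs and each $f_{j,k}$ belongs to $\mathcal H^{(l-1)}$.

For a sample $\mathcal D$, let $\widetilde m_{\mathcal D}$ be a measurably chosen minimizer of $\sum_{i\in\mathcal D}(Y_i-h(Z_i))^2$ over $h\in\mathcal H^{(l)}$. The minimum is attained because the weights range over a compact set. The regression estimate is
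$$m_{\mathcal D}=[\widetilde m_{\mathcal D}]_B,\qquad B=c_0\log|\mathcal D|,$$
with a constant $c_0>0$. Given independent samples with $|\mathcal D_1|=\lceil n^\gamma\rceil$ and $|\mathcal D_2|=n$, the ATE estimate is
$$\widehat\tau(\mathcal D_1,\mathcal D_2)=\frac1n\sum_{i\in\mathcal D_2}\widehat\tau_i,\qquad \widehat\tau_i=m_{\mathcal D_1}(X_i,1)-m_{\mathcal D_1}(X_i,0).$$
Let $\widehat V$ be the sample variance of the $\widehat\tau_i$. When one sample $\mathcal D$ is used both to fit and to average, we denote the estimate by $\widehat\tau_{\mathcal D}$.

### 2.3 The doubly robust estimate

Here $|\mathcal D_1|=|\mathcal D_2|=n$, and $\widehat\pi$ is an estimate of $\pi$ computed from $\mathcal D_1$. Write $\widehat m_t=m_{\mathcal D_1}(\cdot,t)$ and
$$\widehat\xi=\widehat m_1(X)-\widehat m_0(X)+\frac{T\,(Y-\widehat m_1(X))}{\widehat\pi(X)}-\frac{(1-T)(Y-\widehat m_0(X))}{1-\widehat\pi(X)}.$$
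The sample mean and sample variance of $\widehat\xi$ over $\mathcal D_2$ are denoted by $\widehat\tau_{DR}$ and $\widehat V_{DR}$.

## 3 Asymptotic distributions of the DNN estimators

**Definition 2.** Let $s>0$ and $q=\lceil s\rceil-1$. A function on $\mathbb R^d$ is *$s$-smooth* if it is $q$ times continuously differentiable and its derivatives of order $q$ are Hölder continuous with exponent $s-q$.

**Definition 3.** The class $\mathcal M_0$ consists of the functions $z\mapsto g(\Gamma z)$, where $g$ is $s$-smooth and $\Gamma$ is a $d\times(p+1)$ matrix. For $l\ge1$, the class $\mathcal M_l$ consists of the functions (1) with $g_k$ $s$-smooth and $f_{j,k}\in\mathcal M_{l-1}$.

**Condition 1.**

- (i) $X$ has bounded support, and $Ee^{cY^2}<\infty$ for some $c>0$.
- (ii) $m\in\mathcal M_l$, and the functions $g_k$ in its representation are Lipschitz.
- (iii) The network uses the same $d,K,l$ as in (ii). When it is fitted on $\mathcal D$, it has $M=\lceil c_1|\mathcal D|^{d/(2s+d)}\rceil$ and $\alpha=|\mathcal D|^{c_2}$, with constants $c_1>0$ and $c_2\ge1$.
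- (iv) $\delta\le\pi(X)\le1-\delta$ almost surely, for some $\delta>0$.

These requirements are implied by Condition 1 of [6]. That paper takes $c_0,c_1,c_2$ sufficiently large and also bounds the derivatives globally. As in its proofs, the network is tuned to the size of the sample on which it is fitted. Note that $m$ is continuous, so $\|m\|_\infty<\infty$.

### 3.1 Asymptotic normality of the regular estimator

We first show that the architecture approximates $m$ uniformly.

**Proposition 1.** *Under Condition 1(i)–(ii), there is a constant $A$ with the following property. For every real $N\ge1$, if $M\ge AN^d$ and $\alpha\ge AN^{s+d}$, then some $h\in\mathcal H^{(l)}$ satisfies $\|h-m\|_\infty\le AN^{-s}$.*

This leads to the risk bound that [6] imports from [2].

**Proposition 2.** *Under Condition 1, for all sufficiently large $n=|\mathcal D|$,*
$$E\|m_{\mathcal D}-m\|_2^2\le Cr_n^2\log^3n.$$

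When the training sample is large enough, this error is negligible on the scale of the central limit theorem for $\mathcal D_2$. That gives the main result.

**Theorem 1** (Theorem 1 of [6]). *Under Condition 1, if $\gamma>1+d/(2s)$, then*
$$\sqrt n\,\big(\widehat\tau(\mathcal D_1,\mathcal D_2)-\tau\big)\Rightarrow\mathcal N(0,V),\qquad V=\operatorname{Var}\big(m(X,1)-m(X,0)\big).$$

The next two corollaries imply Theorem 2 and Proposition 1 of [6], respectively.

**Corollary 1.** *In the setting of Theorem 1, $\widehat V-V=O_P(n^{-1/2})$. If $V>0$, then $\sqrt n\,(\widehat\tau(\mathcal D_1,\mathcal D_2)-\tau)/\widehat V^{1/2}\Rightarrow\mathcal N(0,1)$.*

**Corollary 2.** *Under Condition 1, with $n=|\mathcal D|$, we have $\widehat\tau_{\mathcal D}-\tau=O_P(r_n\log^{3/2}n)=o_P(r_n\log^2n)$.*

### 3.2 Asymptotic normality of the doubly robust estimator

For equal splitting we use the assumptions that [6] places on the propensity score estimate.

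**Condition 2.** For some $c_3>0$, both $\widehat\pi(X)$ and $1-\widehat\pi(X)$ are at least $1/(c_3\log n)$ almost surely. Moreover, $E\|\widehat\pi-\pi\|_2^2=o(n^{-1/2})$.

The following corollary implies Theorems 3 and 4 of [6].

**Corollary 3.** *Under Conditions 1 and 2, if $d<2s$, then*
$$\sqrt n\,(\widehat\tau_{DR}-\tau)\Rightarrow\mathcal N(0,V_{DR}),\qquad V_{DR}=V+\operatorname{Var}(\varepsilon)\,E\frac1{\pi(X)(1-\pi(X))}.$$
*Also $\widehat V_{DR}-V_{DR}=o_P(n^{-1/4}\log n)$. If $V_{DR}>0$, then $\sqrt n\,(\widehat\tau_{DR}-\tau)/\widehat V_{DR}^{1/2}\Rightarrow\mathcal N(0,1)$.*

## 4 Discussions

Sections A.1–A.3 contain the whole proof of Theorem 1. Beyond calculus, elementary inequalities and the classical limit theorems, they use only the standard bound for the moment generating function of a sub-Gaussian variable. No result on networks or empirical processes is cited.

The argument relies on two features of the setting of [6]: the activation is logistic, and the noise is independent of the regressors. The theorem in [2] allows other activations and more general noise, and we do not reprove it in that generality. We also do not revisit the corollaries of [6] on polynomial regression functions, which tune the network differently, or its example of a propensity score estimate.

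## Appendix A. Proofs of main results

### A.1 Proof of Proposition 1

We first approximate one $s$-smooth function $g$ on a cube $Q=[-R,R]^d$ by one block. Put
$$\psi(t)=e^{\sigma(t)}.$$
This is a $C^\infty$ diffeomorphism from $\mathbb R$ onto $(1,e)$, with $0<\psi'(t)\le e^{1-|t|}$. We apply it to vectors coordinatewise.

*Taylor polynomials in $\psi$.* Let $Q'=[-R-1,R+1]^d$. By the chain rule, each derivative of $g\circ\psi^{-1}$ of order at most $q$ is a finite sum of terms $(\partial^\beta g)\circ\psi^{-1}$, $|\beta|\le q$, times $C^\infty$ functions. These derivatives are therefore bounded and $(s-q)$-Hölder on the compact box $\psi(Q')$.

For $a\in Q'$, let $P_a$ be the Taylor polynomial of degree $q$ of $g\circ\psi^{-1}$ at $\psi(a)$. For $a\notin Q'$, let $P_a=0$. The coefficients of $P_a$ are bounded uniformly in $a$, and
$$|g(x)-P_a(\psi(x))|\le C|x-a|^s\qquad(x\in Q,\ a\in\mathbb R^d).\tag{2}$$
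For $a\in Q'$ this is Taylor's theorem, since $\psi$ is Lipschitz. For $a\notin Q'$ it holds because $|x-a|\ge1$ and $g$ is bounded on $Q$.

*A partition of unity in $\psi$.* Define
$$\Phi(y)=\prod_{j=1}^d\frac{\psi(y_j+1)-\psi(y_j)}{e-1},\qquad F(x)=\sum_{k\in\mathbb Z^d}P_{k/N}(\psi(x))\,\Phi(Nx-k).$$
Telescoping in each coordinate gives $\sum_k\Phi(y-k)=1$. The bound on $\psi'$ gives $0<\Phi(y)\le Ce^{-|y|}$. Hence, by (2), for $x\in Q$,
$$|g(x)-F(x)|\le CN^{-s}\sum_{k\in\mathbb Z^d}|Nx-k|^se^{-|Nx-k|}\le CN^{-s}.\tag{3}$$
The last step uses $t^se^{-t}\le Ce^{-t/2}$ and a geometric series in each coordinate.

*From $F$ to a block.* At most $CN^d$ of the polynomials $P_{k/N}$ are nonzero. Multiplying out, $F$ is exactly a sum of at most $CN^d$ terms of the form
$$b\prod_{j=1}^d\psi(x_j)^{\beta_j}\,\psi(Nx_j-k_j)=b\,e^{u(x)},\qquad u(x)=\sum_{j=1}^d\big\{\beta_j\sigma(x_j)+\sigma(Nx_j-k_j)\big\},$$
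with $|b|\le C$, $|\beta|\le q$ and $|k|\le CN$. In particular $0\le u\le q+d$. For every $L>0$,
$$0\le e^u-L\,\sigma(u-\log L)=\frac{e^{2u}}{L+e^u}\le\frac CL.\tag{4}$$
Take $L=N^{s+d}$ and replace each term $be^{u(x)}$ by $bL\,\sigma(u(x)-\log L)$. By (4), this changes $F$ by at most $CN^d/L=CN^{-s}$.

The result has at most $CN^d$ outer neurons, each fed by $2d$ inner neurons, and its weights are at most $CN^{s+d}$ in absolute value. After padding with zero weights, it is a block whenever $M\ge CN^d$ and $\alpha\ge CN^{s+d}$. By (3), it is within $CN^{-s}$ of $g$ on all of $Q$.

*The hierarchy.* We use induction on $l$, enlarging $A$ at each level. If $m(z)=g(\Gamma z)$, approximate $g$ on a cube containing $\Gamma\mathcal Z$ and absorb $\Gamma$ into the inner weights. This multiplies the weight bound by at most a constant.

Now let $m=\sum_kg_k(f_k)$, with $f_k=(f_{1,k},\dots,f_{d,k})$. By induction there are vectors $\widehat f_k$ of networks in $\mathcal H^{(l-1)}$ with $|\widehat f_k-f_k|\le CN^{-s}$ on $\mathcal Z$. Their values on $\mathcal Z$ lie in a cube that does not depend on $N$. Approximate $g_k$ on that cube by a block $\widehat g_k$. Since $g_k$ is Lipschitz, on $\mathcal Z$ we have
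$$|\widehat g_k(\widehat f_k)-g_k(f_k)|\le|\widehat g_k(\widehat f_k)-g_k(\widehat f_k)|+C|\widehat f_k-f_k|\le CN^{-s}.$$
Thus $h=\sum_k\widehat g_k(\widehat f_k)$ is the required network. ∎

### A.2 Proof of Proposition 2

Throughout, $n$ is sufficiently large. Take $N=(M/A)^{1/d}$, which is of order $n^{1/(2s+d)}$. Then $AN^{s+d}\le n\le\alpha$, so Proposition 1 gives a nonrandom $h^*\in\mathcal H^{(l)}$ with $\|h^*-m\|_\infty\le Cr_n$.

*Rounding the weights.* A network has a fixed number of blocks and at most $CM$ weights. We have $|\sigma|,|\sigma'|\le1$, so each block is bounded by $2M\alpha$. On inputs bounded by $U\ge1$, its partial derivatives in its inputs and weights are bounded by $CM\alpha^3U$. By the chain rule there is therefore a constant $a>0$ with two properties: every network has $\|h\|_\infty\le n^a$, and moving each weight by at most $\eta$ within $[-\alpha,\alpha]$ moves $h$ by at most $n^a\eta$ in this norm.

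Round all weights toward zero to multiples of $n^{-2a-1}$. Let $\mathcal G$ be the finite set of all rounded networks, and let $\widehat g\in\mathcal G$ be the rounding of $\widetilde m_{\mathcal D}$. Then
$$\log|\mathcal G|\le CM\log n\le Cnr_n^2\log n,\qquad\|\widehat g-\widetilde m_{\mathcal D}\|_\infty\le n^{-a-1}.\tag{5}$$

Put $S(h)=\sum_{i=1}^n\{(Y_i-h(Z_i))^2-\varepsilon_i^2\}$, so that $ES(h)=n\|h-m\|_2^2$ for fixed $h$. By (5), rounding changes $S$ by at most $2n^{-a-1}\sum_i(|Y_i|+n^a)$, which has bounded expectation. Since $S(\widetilde m_{\mathcal D})\le S(h^*)$,
$$ES(\widehat g)\le n\|h^*-m\|_2^2+C\le Cnr_n^2.\tag{6}$$

*An exponential moment.* From $\varepsilon^2\le2Y^2+2\|m\|_\infty^2$ we get $Ee^{c\varepsilon^2/2}<\infty$. For a centered variable with this property there is $v>0$ such that $Ee^{t\varepsilon}\le e^{vt^2/2}$ for all real $t$ [13, Proposition 2.5.2]. Set $\omega=1/(4v)$ and $\kappa=1-e^{-\omega/2}$. For every real $\Delta$,
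$$Ee^{-\omega(\Delta^2-2\varepsilon\Delta)}\le e^{-\omega\Delta^2/2}\le1-\kappa\min(\Delta^2,1),$$
where the second inequality holds because $t\mapsto e^{-\omega t/2}$ is convex and decreasing.

For fixed $h$, the $i$th term of $S(h)$ is $\Delta^2-2\varepsilon_i\Delta$ with $\Delta=(h-m)(Z_i)$. Define $\rho(h)=\int\min\{(h-m)^2,1\}\,dP_Z$. Conditioning on $Z_i$ and multiplying over the independent observations gives
$$Ee^{-\omega S(h)}\le(1-\kappa\rho(h))^n\le e^{-\kappa n\rho(h)}.$$
By Jensen's inequality,
$$E\big[\kappa n\rho(\widehat g)-\omega S(\widehat g)\big]\le\log\sum_{g\in\mathcal G}Ee^{\kappa n\rho(g)-\omega S(g)}\le\log|\mathcal G|.$$
With (5) and (6), this yields $E\rho(\widehat g)\le Cr_n^2\log n$.

*Truncation.* We have $B=c_0\log n\ge\max(1,\|m\|_\infty)$, so
$$|[\widehat g]_B-m|\le\min(|\widehat g-m|,2B)\le2B\min(|\widehat g-m|,1).$$
Also $\|m_{\mathcal D}-[\widehat g]_B\|_\infty\le1/n$ by (5). Therefore
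$$E\|m_{\mathcal D}-m\|_2^2\le8B^2E\rho(\widehat g)+2n^{-2}\le Cr_n^2\log^3n.\qquad∎$$

### A.3 Proof of Theorem 1

By Condition 1(iv), every measurable $f$ on $\mathcal Z$ satisfies
$$\int\{f(x,0)^2+f(x,1)^2\}\,dP_X(x)\le\delta^{-1}\|f\|_2^2.\tag{7}$$
Let $\tau_i=m(X_i,1)-m(X_i,0)$ and $W_n=\sum_{i\in\mathcal D_2}(\widehat\tau_i-\tau_i)^2$. The two samples are independent, so (7) and Proposition 2, applied to $\mathcal D_1$, give
$$EW_n\le\frac{2n}\delta\,E\|m_{\mathcal D_1}-m\|_2^2\le Cn^{1-2s\gamma/(2s+d)}\log^3n.$$
This tends to zero because $\gamma>1+d/(2s)$. By the Cauchy–Schwarz inequality,
$$\Big|\sqrt n\,\big(\widehat\tau(\mathcal D_1,\mathcal D_2)-\tau\big)-\frac1{\sqrt n}\sum_{i\in\mathcal D_2}(\tau_i-\tau)\Big|\le W_n^{1/2}=o_P(1).$$
The $\tau_i$ are i.i.d. and bounded, with mean $\tau$ and variance $V$. The central limit theorem and Slutsky's lemma finish the proof. ∎

### A.4 Proof of Corollary 1

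Let $V_n$ be the sample variance of the $\tau_i$. They have a finite fourth moment, so $V_n-V=O_P(n^{-1/2})$. The sample standard deviation is a seminorm on $\mathbb R^n$, bounded by $(n-1)^{-1/2}$ times the Euclidean norm. Hence
$$|\widehat V^{1/2}-V_n^{1/2}|\le\{W_n/(n-1)\}^{1/2}.\tag{8}$$
The right side is $o_P(n^{-1/2})$, which proves the first claim. The second follows from Theorem 1 and Slutsky's lemma. ∎

### A.5 Proof of Corollary 2

Use $\mathcal G$ and $\widehat g$ from Section A.2, and put $D_g(x)=[g]_B(x,1)-[g]_B(x,0)$. Since $|D_g|\le2B$, Hoeffding's inequality and a union bound give
$$P\Big(\max_{g\in\mathcal G}\Big|\frac1n\sum_{i=1}^nD_g(X_i)-\int D_g\,dP_X\Big|>t\Big)\le2|\mathcal G|e^{-nt^2/(8B^2)}.$$
For $t=4B\{\log(n|\mathcal G|)/n\}^{1/2}$ the right side is at most $2/n^2$, and $t\le Cr_n\log^{3/2}n$ by (5).

For $g=\widehat g$, the sample average is within $2/n$ of $\widehat\tau_{\mathcal D}$. By (7), the integral is within $2/n+C\|m_{\mathcal D}-m\|_2$ of $\tau$. Proposition 2 completes the proof. ∎

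### A.6 Proof of Corollary 3

Write $m_t=m(\cdot,t)$, $I_t=1\{T=t\}$, $\pi_1=\pi$ and $\pi_0=1-\pi$, and define $\widehat\pi_t$ likewise. Replacing the estimates in $\widehat\xi$ by their targets gives
$$\xi=m_1-m_0+\varepsilon\,(I_1/\pi_1-I_0/\pi_0),$$
where all functions are evaluated at $X$. This variable has mean $\tau$, variance $V_{DR}$ and a finite fourth moment. Moreover $\widehat\xi-\xi=R_1-R_0$, with
$$R_t=(\widehat m_t-m_t)\Big(1-\frac{I_t}{\widehat\pi_t}\Big)+I_t\,\varepsilon\Big(\frac1{\widehat\pi_t}-\frac1{\pi_t}\Big).$$

Let $a_n=\max_t\|\widehat m_t-m_t\|_2$ and $b_n=\|\widehat\pi-\pi\|_2$. Proposition 2, (7) and $d<2s$ give $a_n\log n=o_P(n^{-1/4})$. Condition 2 gives $b_n=o_P(n^{-1/4})$. Given $\mathcal D_1$, the mean of $R_t$ is $\int(\widehat m_t-m_t)(\widehat\pi_t-\pi_t)/\widehat\pi_t\,dP_X$. Since $1/\widehat\pi_t\le c_3\log n$ and $1/\pi_t\le1/\delta$,
$$|E[R_t\mid\mathcal D_1]|\le Ca_nb_n\log n=o_P(n^{-1/2}),$$
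$$E[R_t^2\mid\mathcal D_1]\le C(a_n^2+b_n^2)\log^2n=o_P(n^{-1/2}\log^2n).$$
Chebyshev's inequality, conditionally on $\mathcal D_1$, shows that $n^{-1/2}\sum_{i\in\mathcal D_2}(\widehat\xi_i-\xi_i)=o_P(1)$. The central limit theorem for the $\xi_i$ now gives the limit law.

Markov's inequality, conditionally on $\mathcal D_1$, gives $n^{-1}\sum_{i\in\mathcal D_2}(\widehat\xi_i-\xi_i)^2=o_P(n^{-1/2}\log^2n)$. Applying (8) with $\widehat\xi_i,\xi_i$ in place of $\widehat\tau_i,\tau_i$ yields $\widehat V_{DR}-V_{DR}=o_P(n^{-1/4}\log n)$. The last claim follows from Slutsky's lemma. ∎
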